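# Time consistent portfolio management by a group

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the investment, consumption and life insurance problem of a group that cannot commit, in a Black–Scholes market with a finite horizon. The members have different utilities over several goods, different discount functions, and Pareto weights that vary with the horizon. Utilities need not be separable and goods need not be normal, so a member may lose when the group spends more. The effective discount rate is then not an average of the individual rates, and the known bound on it fails. We prove that there is nevertheless exactly one classical subgame perfect policy, on every horizon. We assume smooth data, positive weights, interior demand, relative risk aversion bounded above and away from zero, and a criterion for final wealth on the same scale as the utility of spending. Uniqueness requires no growth condition in wealth. Positivity of the weights cannot be dropped. An explicit couple with strictly concave, increasing utilities has a unique classical policy whenever both spouses have some weight in current decisions. It has none, on any horizon, when the first spouse makes those decisions alone.

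## 1 Introduction

In the investment and consumption problem of Merton [15], a plan that is optimal today remains optimal tomorrow. Strotz [16] observed that this fails when the discount rate is not constant. An investor who cannot commit then plays a game against her later selves. Ekeland and Lazrak [3] defined the equilibria of this game in continuous time, and Ekeland and Pirvu [5] introduced them in Merton's model. Ekeland, Mbodji and Pirvu [4] added life insurance and general discounting. They characterized equilibrium policies through a value function, which they constructed for power utilities.

A main motivation of [4] is that most portfolios belong to groups. An efficient group maximizes a weighted sum of its members' utilities [2], and such a sum is time inconsistent even when each member is not. The paper [4] ends with two problems. The first is to find an existence and uniqueness theory for the value function beyond power utilities. The second is to treat a couple with different utilities $u_1(c_1,c_2)$ and $u_2(c_1,c_2)$, in which one spouse has more weight in short term decisions and the other in long term ones.

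The general theory of time inconsistent control has developed considerably since then; see Yong [18], Björk, Khapko and Murgoci [1], and Lei and Pun [8]. Lü, Ma and Wang [11] recently proved global well-posedness with controlled volatility, for bounded data, a compact control set and a uniformly elliptic diffusion. These three hypotheses all fail in Merton's problem, and without ellipticity a continuous equilibrium need not exist [20]. Groups have been studied with homothetic recursive utilities by Wang and Zhou [17], and under commitment with separable utilities in [13].

The closest works are those of Mbodji and Pirvu [14] and Mbodji [12]. They introduce the *utility weighted discount rate* $\rho$. For an individual with a general utility function, [12] constructs $\rho$ as a fixed point in a class of bounded functions. The bound is available because $\rho$ is an average of the investor's discount rates, with weights given by the effect of extra wealth on future utility. These weights are positive.

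For the couple of [4] they are not positive. When the household spends more it also changes what it buys, and one spouse may be worse off. So $\rho$ is a quotient whose denominator is a sum of terms of both signs, and it can leave the range of the individual rates (Remark 5.2).

The aim of this paper is to treat this case. We obtain three results.

1. A group with positive weights has exactly one classical policy on every finite horizon (Theorem 4.2). The hypotheses are smooth data, interior demand, two-sided bounds on relative risk aversion, and a compatible criterion for final wealth. Separability and normality are not assumed.
2. This follows from an existence and uniqueness theorem for the value function (Theorem 4.1). There the utility that one self derives from the spending of another need be neither concave nor increasing. It must have controlled derivatives, and it must increase when spending is multiplied by a fixed large factor. This last condition cannot be omitted (Remark 5.3).
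3. For an explicit couple, a classical policy exists if and only if the long term spouse has a positive weight in current decisions (Theorem 5.1). So concavity alone does not guarantee a solution to the second problem of [4].

The rate $\rho$, the use of marginal value as state variable, and the fixed point formulation come from [12, 14]. The new ingredient is an a priori bound on $\rho$ that uses no sign condition (Proposition 4.7). We first show that marginal value cannot move far in a short time. This bounds a fourth moment of $\rho$, and a standard point selection and rescaling argument turns the integral bound into a pointwise one.

**Organization of the paper**: Section 2 describes the model and Section 3 the value function. Section 4 contains the main result. Section 5 treats the couple with specialized spouses, and Section 6 concludes. The proofs of the auxiliary lemmas are in the Appendix.

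## 2 The Model

### 2.1 The decisions

The market consists of a bank account with a smooth deterministic rate $r(t)$ and a stock driven by a Brownian motion $W$. The stock has constant excess return $\mu\neq0$ and constant volatility $\sigma>0$. The horizon is $T<\infty$. There are $d$ goods, with smooth positive prices $p_j(t)$.

At time $t$ the group holds the amount $\zeta_t$ in the stock and spends on the goods at the rates $c_t\in(0,\infty)^d$. We write $|c|=\sum_j c_j$. Multiplying all monetary amounts by $\exp\int_t^T r$ removes the interest rate and does not change final wealth. So we take $r=0$, and wealth follows
$$dX_t=(\mu\zeta_t-|c_t|)\,dt+\sigma\zeta_t\,dW_t,\qquad X_t>0.\tag{2.1}$$

Life insurance is included. In [4] the legacy equals $\eta(t)X$ plus $l(t)$ times the premium. Solving for the premium makes the legacy one more good, with price $1/l$, and changes the interest rate to $r+\eta/l$. A deterministic income is removed by adding to wealth its present value at this rate.

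Put $\theta=\mu/\sigma$ and $\nu=\theta^2/2$. For a starting date $t$, let $\xi_s=\exp(-\theta(W_s-W_t)-\nu(s-t))$ and $d\mathbb Q=\xi_T\,d\mathbb P$. Then $X_s+\int_t^s|c|$ is a local martingale under $\mathbb Q$.

Throughout, $K$ and $a$ denote large and small positive constants that depend only on the data and may change from line to line. We write $f\asymp g$ for $ag\le f\le Kg$.

### 2.2 Utility functions

**Definition 2.1.** A *utility function* is a smooth map $V:(0,\infty)^d\to\mathbb R$ with nonnegative partial derivatives such that, uniformly in $c\in(0,\infty)^d$ and $\eta\in\mathbb R^d$,
$$-\eta\cdot D^2V(c)\,\eta\ \asymp\ \sum_j\frac{\partial_jV(c)}{c_j}\,\eta_j^2 .\tag{2.2}$$

For one good and $V'>0$, this says that relative risk aversion lies between two positive constants. The class is stable under positive linear combinations and under changes of units. It contains $\log c_j$, the functions $-\prod c_j^{-\alpha_j}$ with $\alpha_j\ge0$, and the functions $\prod c_j^{\alpha_j}$ with $\alpha_j\geq0$ and $\sum\alpha_j<1$.

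### 2.3 The intertemporal utility

The group has finitely many members, with utility functions $U_i$. The decision-maker at date $\tau$, whom we call self $\tau$, values the spending $c$ at date $s$ by
$$U(\tau,s,c)=\sum_i\omega_i(\tau,s)\,U_i\big(c_1/p_1(s),\dots,c_d/p_d(s)\big).$$
She values final wealth by $G(\tau,x)$. The weights $\omega_i$ combine Pareto weights, discount factors and survival probabilities. They are smooth on $[0,T]^2$ and nonnegative for $\tau\le s$. Their values for $\tau>s$ are an arbitrary smooth extension.

**Assumption 2.2.**

(i) The function $\bar U(s,c)=U(s,s,c)$ has positive partial derivatives in $c$. The equation $\nabla_c\bar U(s,c)=y(1,\dots,1)$ has a solution for all $s$ and all $y>0$.

Under (i), self $s$ has a unique best bundle $\hat c(s,x)$ of total cost $x$ (Appendix A). We denote its utility by $u(s,x)$.

(ii) The terminal criterion has one of two forms:

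- (a) $G(\tau,x)=\sum_i n_i(\tau)G_i(x)$, where the $n_i$ are smooth and positive, the $G_i$ are utility functions of one variable, and $\sum_iG_i'\asymp u_x(T,\cdot)$.
- (b) $G(\tau,x)=n\,U(\tau,T,\hat c(T,x))$ with $n>0$. That is, final wealth is spent on one last bundle.

**Assumption 2.3.** Every $\omega_i$ is positive on $[0,T]^2$.

### 2.4 Time-consistent strategies

A *feedback* is a continuous map $(t,x)\mapsto(\zeta,c)\in\mathbb R\times(0,\infty)^d$. It is *admissible* if two conditions hold. First, from every $(t,x)$, equation (2.1) has a weak solution in $(0,\infty)$ on $[t,T]$, unique in law. Second,
$$\mathbb E_{t,x}\Big[\int_t^T\max_{\tau,\,j\le2}|\partial_\tau^jU(\tau,s,c_s)|\,ds+\max_{\tau,\,j\le 2}|\partial_\tau^jG(\tau,X_T)|\Big]\ \text{ is locally bounded in }(t,x).\tag{2.3}$$
Condition (2.3) holds when each member's expected absolute utility is locally bounded. The payoff of the feedback to self $\tau$ is
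$$F(\tau,t,x)=\mathbb E_{t,x}\Big[\int_t^TU(\tau,s,c_s)\,ds+G(\tau,X_T)\Big].$$
The feedback is *classical* if $F,F_\tau,F_t,F_x,F_{xx}$ exist and are continuous.

Let $\mathcal K$ be a compact subset of $\mathbb R\times(0,\infty)^d$. An *$(\epsilon,\mathcal K)$-deviation* at $(t,x)$ uses progressively measurable controls with $(\zeta_s,c_s)/X_s\in\mathcal K$ up to a stopping time $\vartheta\le t+\epsilon$, and then returns to the feedback. Its gain is
$$\mathbb E\Big[\int_t^\vartheta U(t,s,c_s)\,ds+F(t,\vartheta,X_\vartheta)\Big]-F(t,t,x).$$

**Definition 2.4.** An admissible feedback is a *policy* if, for all $t<T$, $x>0$ and $\mathcal K$, the gains of all $(\epsilon,\mathcal K)$-deviations are bounded above by a quantity that is $o(\epsilon)$ as $\epsilon\downarrow0$.

## 3 The Value Function

Each self chooses the composition of her own spending. This reduces the problem to one good, with utility
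$$\Phi(\tau,s,x)=U(\tau,s,\hat c(s,x)).$$
We have $\Phi(s,s,x)=u(s,x)$. For $\tau\ne s$, the function $\Phi(\tau,s,\cdot)$ need not be concave or increasing. Put $g=G(T,\cdot)$ and $\kappa(x)=xg'(x)$.

The next assumption is all that the existence and uniqueness theorem for the value function uses. It makes sense for any smooth $\Phi$ and $G$, whether or not they come from a group.

**Assumption 3.1.** The following hold uniformly in $\tau,s\in[0,T]$ and $x>0$.

- **(A1)** $g'>0$, $\ -xg''\asymp g'$, and $\ -xu_{xx}\asymp u_x\asymp g'$.
- **(A2)** $|\partial_\tau^j\Phi_x|+|\partial_\tau^jG_x|\le Kg'$ for $j=0,1,2$.
- **(A3)** For some $\Lambda>1$, each function $f=\Phi(\tau,s,\cdot)$ and $f=G(\tau,\cdot)$ satisfies $f(\Lambda x)-f(x)\ge a\kappa(x)$.

Condition (A3) says that every self prefers that her successors spend *much* more. She may prefer that they not spend a little more.

**Lemma 3.2.** Assumptions 2.2 and 2.3 imply Assumption 3.1.

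Appendix A contains the proof. The following is the notion of value function of [4].

**Definition 3.3.** A function $v\in C^{1,2}([t_0,T]\times(0,\infty))$ with $v_x>0>v_{xx}$ is a *value function* on $[t_0,T]$ if the following holds. The investment $\zeta$ and the total spending $C$ given by
$$\zeta=-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad u_x(t,C)=v_x\tag{3.1}$$
form an admissible feedback for the one-good criterion $(\Phi,G)$, and $v(t,x)=F(t,t,x)$, where
$$F(\tau,t,x)=\mathbb E_{t,x}\Big[\int_t^T\Phi(\tau,s,C_s)\,ds+G(\tau,X_T)\Big].$$

When no interval is mentioned, $t_0=0$. Nothing is assumed about the behaviour of $v$ as $x\to0$ or $x\to\infty$. For a group, the feedback generated by $v$ is $(\zeta,\hat c(t,C))$.

**Lemma 3.4.** Under Assumption 2.2, every classical policy is generated by a value function.

*Proof.* Put $v(t,x)=F(t,t,x)$ and fix $t<T$. Hold constant proportions, with initial values $(\zeta,c)$, until time $t+\epsilon$ or until wealth leaves a small neighbourhood of $x$. By Itô's formula, the gain divided by $\epsilon$ tends to
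$$F_t(t,t,x)+(\mu\zeta-|c|)v_x+\tfrac12\sigma^2\zeta^2v_{xx}+\bar U(t,c).$$
This expression is nonpositive for all $(\zeta,c)$. By the Markov property it vanishes at the values prescribed by the policy, so those values maximize it. Maximality in $c$ gives $v_x=\partial_j\bar U>0$ for all $j$. Since $\mu\ne0$, a finite maximum in $\zeta$ forces $v_{xx}<0$. The first order conditions are (3.1). At $t=T$ we use $v(T,\cdot)=g$ and continuity. $\square$

## 4 Main Result

**Theorem 4.1.** Under Assumption 3.1 there is exactly one value function. It satisfies $-xv_{xx}\asymp v_x\asymp g'$.

**Theorem 4.2.** A group satisfying Assumptions 2.2 and 2.3 has exactly one classical policy, and it is generated by the value function. Under this policy, total spending and the absolute stock holding lie between two positive constant multiples of wealth.

We proceed in four steps: a change of variables, rough bounds, the bound on the effective discount rate, and a fixed point argument. In the first three steps $v$ is an arbitrary value function on some interval $[t_0,T]$. The constants depend on neither $v$ nor $t_0$.

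We use the local $L^p$ and Schauder estimates for linear parabolic equations, and the maximum principle and Itô's formula for $W^{1,2}_p$ solutions [6, 7, 9].

### 4.1 The effective discount rate

Define $C(s,z)$ and $I(z)$ by $u_x(s,C)=e^z$ and $g'(I)=e^z$, and put $\gamma(z)=e^zI(z)$. By (A1),
$$-C_z\asymp C\asymp I\asymp -I',\qquad |(\log I)'|+|(\log\gamma)'|\le K.$$

**Lemma 4.3.** Assume only (A1), and put $w(t,x)=F_\tau(t,t,x)$. Then $w$ and $w_x$ are locally Hölder continuous, and
$$v_t+\sup_{\zeta\in\mathbb R,\ c>0}\big\{(\mu\zeta-c)v_x+\tfrac12\sigma^2\zeta^2v_{xx}+u(t,c)\big\}=w.\tag{4.1}$$
Use $z=\log v_x(t,x)$ as state variable. Let $x=\mathcal X(t,z)$ be the inverse map, and let $\rho(t,z)=w_x/v_x$. Then $\mathcal X$ is $C^{1,2}$ on its domain, and
$$\mathcal X_t+\nu\mathcal X_{zz}+(\rho+\nu)\mathcal X_z+C=0,\qquad \mathcal X(T,\cdot)=I.\tag{4.2}$$
The process $Z_s=\log v_x(s,X_s)$ satisfies
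$$dZ_s=(\rho(s,Z_s)-\nu)\,ds-\theta\,dW_s.\tag{4.3}$$
Wealth processes started at $x>x'$ can be driven by the same Brownian motion. They then satisfy $X\ge X'$, $C\ge C'$, and
$$\mathbb E^{\mathbb Q}\Big[X_s+\int_t^sC\Big]\le x,\qquad \mathbb E^{\mathbb Q}\Big[X_s-X_s'+\int_t^s(C-C')\Big]\le x-x'.\tag{4.4}$$

The proof is in Appendix B. With a constant discount rate $\delta$ we would have $w=\delta v$ and $\rho=\delta$. In general $\rho$ is the utility weighted discount rate of [12, 14].

### 4.2 Rough bounds

From now on Assumption 3.1 is in force. For a function $f$ on $(0,\infty)$, write
$$\langle f\rangle_{t,x}=\mathbb E_{t,x}\Big[\int_t^Tf(C_s)\,ds+f(X_T)\Big].$$

**Lemma 4.4.** We have $v_x\asymp g'$ and $\langle|g-g(x)|\rangle_{t,x}\le K\kappa(x)$.

Appendix C contains the proof. This is the only place where (A3) is used.

It follows that $\mathcal X$ is defined for all $z\in\mathbb R$ and that $\mathcal X\asymp I$. Hence there is a constant $L$ such that
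$$\mathcal X(t,z)-\mathcal X(t,z+L)\ge aI(z).\tag{4.5}$$
Introduce the functions
$$H(t,z)=\langle g\rangle_{t,\mathcal X(t,z)},\qquad N=-H_z,\qquad n=-\mathcal X_z,\qquad q=e^zn,\qquad\Gamma=N/q .$$
By Appendix B, $H$ is a classical solution of $H_t+\nu H_{zz}+(\rho-\nu)H_z+g(C)=0$. The ordering of the wealth processes and (A2) give $N\ge0$ and $|\partial_z[w(t,\mathcal X)]|\le KN$. Since $\partial_z[v(t,\mathcal X)]=-q$, we get
$$|\rho|\le K\Gamma.\tag{4.6}$$
By Lemma 4.4, $H=(T-t+1)g(\mathcal X)+O(\gamma)$. So $\int_z^{z+1}N\le K\gamma(z)$, and therefore
$$\int_z^{z+1}|\rho|\,n\le KI(z)\quad\text{for every }t.\tag{4.7}$$

We have no pointwise bound on the drift of $Z$ yet. The next lemma shows that (4.5) and (4.7) already prevent $Z$ from moving quickly.

**Lemma 4.5.** For every $j>0$ there is $K_j$ such that, for all $(t,z)$,
$$\mathbb E\exp\Big(j\sup_{t\le s\le T}|Z_s^{t,z}-z|\Big)\le K_j.$$

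*Proof.* Fix $s$ and $z_1$. Put $z_2=z_1+L$ and $\Delta=\mathcal X(s,z_1)-\mathcal X(s,z_2)$, so that $\Delta\ge aI(z_1)$. Let $\chi(x)$ equal $1$ for $x\le\mathcal X(s,z_2)$, equal $0$ for $x\ge\mathcal X(s,z_1)$, and be affine in between. For $t\le s$ define
$$k(t,z)=\mathbb E^{\mathbb Q}\big[\chi(\mathcal X(s,Z_s^{t,z}))\big]\in[0,1].$$
For $t<s$ it solves $k_t+\nu k_{zz}+(\rho+\nu)k_z=0$. The ordering and (4.4) give $0\le k_z\le n/\Delta$.

Let $\varphi$ be a translate of a fixed smooth probability density, supported in $[z_1-1,z_1]$ or in $[z_2,z_2+1]$. Integration by parts and (4.7) give
$$\Big|\frac d{dt}\int k\varphi\,dz\Big|\le K+\frac K\Delta\int_{z_1-1}^{z_2+1}|\rho|\,n\,dz\le K.$$
At time $s$, $k$ vanishes on the first interval and equals $1$ on the second. Since $k$ is nondecreasing in $z$, both $k(t,z_1-1)$ and $1-k(t,z_2+1)$ are at most $K(s-t)$. As $z_1$ is arbitrary, with $\ell=L+1$ we obtain
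$$\mathbb Q(|Z_s^{t,z}-z|\ge\ell)\le K(s-t)\quad\text{for all }t\le s\text{ and }z.$$

Let $\vartheta$ be the first time at which $|Z-z|=2\ell$. If $\vartheta\le s$, then $|Z_s-z|\ge\ell$ or $|Z_s-Z_\vartheta|\ge\ell$. The strong Markov property gives $\mathbb Q(\vartheta\le s)\le2K(s-t)$. Hence $\mathbb E^{\mathbb Q}[e^{-b(\vartheta-t)};\vartheta\le T]\le2K/b$ for every $b>0$. Iterating $i$ times,
$$\mathbb Q\Big(\sup_s|Z_s-z|\ge2\ell i\Big)\le e^{bT}(2K/b)^i .$$
Taking $b$ large proves the bound under $\mathbb Q$. The Cauchy–Schwarz inequality transfers it to $\mathbb P$. $\square$

### 4.3 The bound on the effective discount rate

For $P=(t_1,z_1)$ and $M\ge1$, let
$$Q_M(P)=[t_1,(t_1+M^{-2})\wedge T]\times[z_1-1/M,\ z_1+1/M].$$

**Lemma 4.6.** Let $\mathcal X$ be nonincreasing in $z$ and solve (4.2) on $Q_M(P)$, classically or in $W^{1,2}_p$ for all $p<\infty$. If $|\rho|\le BM$ there, then $-\mathcal X_z(P)\ge I(z_1)/(K_BM^2)$, where $K_B$ depends only on $B$ and the data.

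This is a quantitative Hopf lemma, proved in Appendix D.

**Proposition 4.7.** There is a constant $M_0$, depending only on the data, such that $|\rho|\le M_0$ for every value function on every interval $[t_0,T]$.

*Proof.* By (4.6) it suffices to bound $\Gamma$.

*1. An integral bound.* Fix $t$ and $z<z'$. Let $C\ge C'$ and $X_T\ge X'_T$ be the corresponding spending and final wealth. For $f\geq0$ put
$$\Sigma_{z,z'}(f)=\mathbb E\Big[\int_t^T\!\!\int_{C_s'}^{C_s}f(\xi_s,x)\,dx\,ds+\int_{X_T'}^{X_T}f(\xi_T,x)\,dx\Big].$$
This quantity is additive in the interval $[z,z']$. We have $\Sigma_{z,z'}(g')=H(t,z)-H(t,z')$, and (4.4) gives $\Sigma_{z,z'}(\xi)\le\mathcal X(t,z)-\mathcal X(t,z')$. By Hölder's inequality,
$$\frac{(H(t,z)-H(t,z'))^4}{(\mathcal X(t,z)-\mathcal X(t,z'))^3}\le\Sigma_{z,z'}\big(\xi^{-3}(g')^4\big).$$
Summing over finer and finer partitions of $[z_1-1,z_1+1]$, we obtain
$$\int_{z_1-1}^{z_1+1}\frac{N^4}{n^3}\,dz\le\Sigma_{z_1-1,z_1+1}\big(\xi^{-3}(g')^4\big).$$
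Now $\int_{C_s'}^{C_s}(g')^4\le KI(Z_s)e^{4Z_s'}$, and the same holds for the terminal term. By Lemma 4.5, the right side is at most $KI(z_1)e^{4z_1}$. Since $\Gamma^4q=e^{-3z}N^4/n^3$, we conclude that
$$\int_{z_1-1}^{z_1+1}\Gamma^4q\,dz\le K\gamma(z_1)\quad\text{for all }t,z_1.\tag{4.8}$$

*2. Selection of a point.* Suppose $\Gamma(P)$ is large. If some point of $Q_{\Gamma(P)}(P)$ has $\Gamma>2\Gamma(P)$, move to it and repeat. The sizes of the moves are summable, so the points stay in a compact set, on which $\Gamma$ is bounded. The procedure therefore stops.

It ends at a point $P_1=(t_1,z_1)$ such that $M=\Gamma(P_1)\ge\Gamma(P)$ and $\Gamma\le2M$ on $Q=Q_M(P_1)$. We have $t_1<T$, because $\Gamma(T,\cdot)=1$. By (4.6), $|\rho|\le BM$ on $Q$, where $B$ depends only on the data. Lemma 4.6 gives
$$q(P_1)\ge a\gamma(z_1)M^{-2}.\tag{4.9}$$

*3. A subsolution.* Let $\mathcal Af=f_t+\nu f_{zz}+((\rho-\nu)f)_z$. Differentiating the equations for $H$ and $\mathcal X$ gives, in the weak sense,
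$$\mathcal AN=g'(C)C_z,\qquad\mathcal Aq=\rho q+e^zC_z,\qquad N(T,\cdot)=q(T,\cdot).\tag{4.10}$$
Put $\beta=M/4$, $E(t)=\exp(BM(t_1+M^{-2}-t))$ and $f=N-\beta Eq$. Since $E\ge1$ and $g'(C)\le Ke^z$, for large $M$ we have on $Q$
$$\mathcal Af=-C_z\,\big(\beta Ee^z-g'(C)\big)+\beta Eq\,(BM-\rho)\ge0 .$$
Moreover $f\le0$ at time $T$ if $Q$ reaches it. So $f^+$, extended by zero after $T$, is a nonnegative weak subsolution on a full cylinder of length $M^{-2}$ and half-width $1/M$. After rescaling to a unit cylinder, its drift is bounded by a constant independent of $M$.

We use Moser's local maximum principle [9, Chapter VI]. It states that a nonnegative weak subsolution of a uniformly parabolic equation in divergence form with bounded coefficients is at most a constant times its average over a cylinder, at the vertex of that cylinder. We have
$$f^+\le N\,1_{\{\Gamma>\beta\}}\le\beta^{-3}\Gamma^4q .$$
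By (4.8), the average of $f^+$ is at most $KM\beta^{-3}\gamma(z_1)$. Hence $f(P_1)\le KM^{-2}\gamma(z_1)$.

On the other hand, $E(t_1)=e^{B/M}\le2$ for large $M$. So (4.9) gives $f(P_1)\ge Mq(P_1)/2\ge aM^{-1}\gamma(z_1)$. The two inequalities imply $M\le K$. $\square$

### 4.4 Proof of Theorem 4.1

*1. The linear problem.* Fix $M>M_0$. Let $\rho$ be any continuous function on $[0,T]\times\mathbb R$ with $|\rho|\le M$, and let $Z$ solve (4.3). Define
$$\mathcal X(t,z)=\mathbb E^{\mathbb Q}\Big[\int_t^TC(s,Z_s)\,ds+I(Z_T)\Big],$$
$$\mathcal F(\tau,t,z)=\mathbb E\Big[\int_t^T\Phi(\tau,s,C(s,Z_s))\,ds+G(\tau,I(Z_T))\Big].$$
Each of the functions $f=\mathcal X$ and $f=\partial_\tau^j\mathcal F$, $j\le2$, corresponds to an equation $f_t+\nu f_{zz}+(\rho\pm\nu)f_z+S=0$. Let $\mathcal P_h$ be the semigroup of $\nu\partial_{zz}\pm\nu\partial_z$, and consider
$$f_z(t)=\mathcal P_{T-t}f_z(T)+\int_t^T\mathcal P_{s-t}S_z(s)\,ds+\int_t^T\partial_z\mathcal P_{s-t}\big[\rho(s)f_z(s)\big]\,ds.\tag{4.11}$$

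We work in the supremum norm with weight $I$ for $\mathcal X$, and with weight $\gamma$ for $\partial_\tau^j\mathcal F$. By (A1) and (A2), $S_z$ and $f_z(T)$ are bounded in these norms. For $h\le T$, the operators $\mathcal P_h$ and $\sqrt h\,\partial_z\mathcal P_h$ are uniformly bounded.

Insert the factor $e^{-b(T-t)}$ in the norms. The last term of (4.11) then defines an operator of norm at most $KMb^{-1/2}$. So (4.11) has a unique solution. Substituting it in Duhamel's formula for $f$ gives a $W^{1,2}_{p,\mathrm{loc}}$ solution of exponential growth, and Itô's formula identifies this solution with the expectation above.

The ordering of the solutions of (4.3) makes $\mathcal X$ nonincreasing in $z$, so Lemma 4.6 applies on unit cylinders. With constants $K_M$ that depend on $M$, we obtain
$$I/K_M\le\mathcal X\le K_MI,\qquad I/K_M\le-\mathcal X_z\le K_MI,\qquad|\partial_\tau^j\mathcal F_z|\le K_M\gamma .\tag{4.12}$$

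*2. A truncated fixed point.* Put
$$\mathcal R[\rho](t,z)=\frac{\mathcal F_{\tau z}(t,t,z)}{e^z\mathcal X_z(t,z)},$$
and let $\mathcal T\rho$ be its truncation to $[-M,M]$. Subtract the equations (4.11) for two functions $\rho$ and $\tilde\rho$, and use (4.12). For large $b$ this gives
$$\|\mathcal T\rho-\mathcal T\tilde\rho\|\le K_Mb^{-1/2}\|\rho-\tilde\rho\|,\qquad\text{where }\|\rho\|=\sup e^{-b(T-t)}|\rho(t,z)|.$$
So $\mathcal T$ has a unique fixed point $\rho$.

The functions $\mathcal X_z$ and $\mathcal F_{\tau z}$ are locally Hölder in $(t,z)$, and the second is locally Lipschitz in $\tau$. Hence $\rho$ is locally Hölder. By the Schauder estimates, $\mathcal X$ and $\partial_\tau^j\mathcal F$ are $C^{1,2}$ up to time $T$, locally uniformly in $\tau$.

*3. Where the truncation is inactive, we have a value function.* At time $T$ we have $|\mathcal R[\rho]|\le K$ by (A2), and we take $M$ larger than this constant. Let $t_0$ be the smallest time such that $\rho=\mathcal R[\rho]$ on $[t_0,T]\times\mathbb R$.

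Put $V(t,z)=\mathcal F(t,t,z)$ and $q=-e^z\mathcal X_z$. Then
$$V_t+\nu V_{zz}+(\rho-\nu)V_z+u(t,C)=\mathcal F_\tau(t,t,z).$$
Differentiating gives $\mathcal A(-V_z)=\rho q+e^zC_z$ on $[t_0,T]$. This is the equation for $q$ in (4.10), and the terminal values agree. The difference $-V_z-q$ is $O(\gamma)$, so it solves (4.11) with zero data and vanishes. Thus $V_z=e^z\mathcal X_z$.

By (4.12), $\mathcal X(t,\cdot)$ is a decreasing bijection onto $(0,\infty)$. Define $v$ by $v(t,\mathcal X(t,z))=V(t,z)$. Then $v_x=e^z$ and $v_{xx}=e^z/\mathcal X_z<0$. By Itô's formula, $\mathcal X(s,Z_s)$ solves (2.1) under the feedback (3.1). Uniqueness in law follows from local nondegeneracy, and (2.3) holds because $\rho$ is bounded. So, if $t_0<T$, $v$ is a value function on $[t_0,T]$, and its effective discount rate is $\rho$.

*4. The truncation is never active.* By Proposition 4.7, $|\rho|\le M_0$ on $[t_0,T]$ if $t_0<T$. So (4.12) holds at time $t_0$ with a constant $K_1$ that does not depend on $M$. If $t_0=T$, this follows directly from Assumption 3.1.

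Suppose $t_0>0$, and write (4.11) with $t_0$ in place of $T$. Use $\mathcal P_hI\ge aI$ and $C_z<0$. For $t\in[t_0-h,t_0]$ and all $\tau$ we get
$$|\mathcal F_{\tau z}|\le(KK_1+K_M\sqrt h)\,\gamma,\qquad-\mathcal X_z\ge(a/K_1-K_M\sqrt h)\,I.$$
For small $h$ it follows that $|\mathcal R[\rho]|\le K_2$ on this interval, with $K_2$ independent of $M$. If we choose $M>K_2$, this contradicts the definition of $t_0$. Hence $t_0=0$. This proves existence, and (4.12) gives the stated bounds.

*5. Uniqueness.* Let $v$ be any value function. By Proposition 4.7, its rate $\rho$ is continuous and bounded by $M_0$. By Lemma 4.4, $X_s\le KI(Z_s)$, so $\sup_sX_s$ is $\mathbb Q$-integrable. The first inequality in (4.4) is therefore an equality.

Thus the functions $\mathcal X$ and $F(\tau,t,\mathcal X)$ attached to $v$ are those constructed from $\rho$ in step 1. So $\rho$ is the fixed point of $\mathcal T$, and it determines $v$. $\square$

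### 4.5 Proof of Theorem 4.2

By Lemma 3.2 and Theorem 4.1 there is a unique value function $v$. By Lemma 3.4, the feedback it generates is the only candidate for a classical policy. This feedback is classical by step 2 above. The bounds on $C/x$ and $|\zeta|/x$ follow from (3.1).

It remains to check Definition 2.4. The functions $\partial_\tau^jF$ and $v_x$ grow at most polynomially in $x$ and $1/x$. So do the $U_i$ when $c/x$ stays in a compact subset of the open orthant, by (2.2) with $\eta=c$. Under $(\epsilon,\mathcal K)$-deviations, $\sup X$ and $\sup 1/X$ have uniformly bounded moments. Up to errors of order $\epsilon^2$ in expectation, we may therefore make two replacements:

- $U(t,s,c_s)$ by $\bar U(s,c_s)\le u(s,|c_s|)$ under the integral;
- $F(t,\vartheta,X_\vartheta)$ by $v(\vartheta,X_\vartheta)-(\vartheta-t)w(\vartheta,X_\vartheta)$.

By Itô's formula and (4.1), the gain is at most
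$$\mathbb E\int_t^\vartheta\big[w(s,X_s)-w(\vartheta,X_\vartheta)\big]\,ds+O(\epsilon^2).$$
Since $w$ is continuous with polynomial growth, this is $o(\epsilon)$, uniformly over the deviations. $\square$

## 5 A Couple with Specialized Spouses

Consider two goods with unit prices and two spouses with utilities
$$U_1(c)=-\frac1{c_1}-\frac1{c_1^8c_2},\qquad U_2(c)=-\frac1{c_1}-\frac1{c_2}.$$
Both functions are analytic, strictly increasing and strictly concave, and they satisfy Definition 2.1. The first spouse cares less about the second good when he has plenty of the first. As in [4], the weights depend on the horizon:
$$\omega_1(\tau,s)=e^{-\delta(s-\tau)}m(s-\tau),\qquad\omega_2(\tau,s)=e^{-\delta(s-\tau)}\big(1-m(s-\tau)\big).$$
Here $\delta\ge0$, and $m:[0,T]\to(0,1]$ is smooth and nonincreasing, with $m'(0)<0$. The terminal criterion is of type (b), with $n=1$.

**Theorem 5.1.** Let $T>0$ be arbitrary.

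(i) If $m(0)<1$, the couple has exactly one value function and exactly one classical policy.

(ii) If $m(0)=1$, it has no value function and no classical policy.

*Proof.* In both cases Assumption 2.2 holds, because $\bar U$ is negative and tends to $-\infty$ at the boundary of the orthant. In case (i) the weights are positive for $\tau\le s$, and we extend them as positive functions. Theorems 4.1 and 4.2 apply.

Let $m(0)=1$. The bundle $\hat c$ is then chosen according to $U_1$ alone, so (A1) holds by Lemma 3.2 applied to the first spouse. Put $\phi_i(x)=U_i(\hat c(x))$. We write the proof for $r=0$. For other interest rates, the normalization of Section 2.1 only replaces $\phi_i(x)$ by $\phi_i(x/p(s))$, with $p$ smooth and positive.

*1. The expansion path.* Put $c=c_1$ and $S=\sqrt{16+c^8}$. The equation $\partial_1U_1=\partial_2U_1$ gives $c_2=c/(4+S)$. Along this path the marginal utility $c^{-10}(4+S)^2$ decreases in $c$. So total spending $x$ increases with $c$, and $c\le x\le9c/8$. Since $1/c_2\ge c^3$,
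$$\phi_1\le0,\qquad\phi_2(x)\le-(8x/9)^3.\tag{5.1}$$
Next, $\phi_1-\phi_2=(1-c^{-8})(4+S)/c$. Its derivative in $c$ has the sign of
$$8+(S^2-17)(3-16/S).$$
The product is negative only for $\sqrt{17}<S<16/3$. There its absolute value is at most $(1+4/S)(S-4)(16-3S)\le8/3$. Hence $\phi_1-\phi_2$ is increasing.

*2. All wealth is spent.* Suppose that $v$ is a value function. Then
$$w-\delta v=\mathbb E_{t,x}\Big[\int_t^Te^{-\delta(s-t)}|m'(s-t)|(\phi_1-\phi_2)(C_s)\,ds+e^{-\delta(T-t)}|m'(T-t)|(\phi_1-\phi_2)(X_T)\Big].$$
By the ordering in Lemma 4.3, the right side is nondecreasing in $x$. So $\rho\ge\delta\geq0$.

The function $v$ is negative and concave, and $v(\cdot,1)$ is bounded below. So there is a constant $B$ with $(x-1)v_x\le B$ for $x\ge1$, which gives $X_s\le1+Be^{-Z_s}$. By (4.3) and $\rho\ge0$, the process $Z$ lies above a Brownian motion with constant drift. Hence $\sup_sX_s$ is $\mathbb Q$-integrable, and
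$$x=\mathbb E_{0,x}\Big[\int_0^T\xi_sC_s\,ds+\xi_TX_T\Big].\tag{5.2}$$

*3. The contradiction.* The hypotheses on $m$ give $1-m(s)\ge as$. Since $v$ is increasing, (5.1) shows that for all $x\ge1$
$$a\,\mathbb E_{0,x}\Big[\int_0^TsC_s^3\,ds+X_T^3\Big]\le-v(0,x)\le-v(0,1).$$
Hölder's inequality in (5.2) now yields
$$x\le K|v(0,1)|^{1/3}\Big(\int_0^Ts^{-1/2}\,\mathbb E\xi_s^{3/2}\,ds+\mathbb E\xi_T^{3/2}\Big)^{2/3}.$$
The right side is finite and does not depend on $x$, which is impossible. So there is no value function, and by Lemma 3.4 there is no classical policy. $\square$

The economic reason is that each self shops as the first spouse would, but judges later shopping partly as the second spouse would. Large future spending then lowers her payoff, so that beyond some level wealth becomes a burden. Any positive current weight for the second spouse removes this effect.

**Remark 5.2.** Give the same spouses constant weights $m$ and $1-m$, and constant discount rates $\delta_1\ne\delta_2$. At time $T$,
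$$\rho=\delta_1+(\delta_2-\delta_1)\,\frac{(1-m)\phi_2'(x)}{u_x(T,x)} .$$
For $m=1$, (5.1) shows that $\phi_2'<0$ somewhere. By continuity this remains true for $m<1$ close to $1$. At such wealth levels $\rho$ lies outside the interval between $\delta_1$ and $\delta_2$. The couple is then more patient than both spouses, or less patient than both. Theorem 4.2 still applies.

**Remark 5.3.** Condition (A3) cannot be omitted from Theorem 4.1. Take $\Phi=(1-s+\tau)\log x$ and $G=(1-T+\tau)\log x$, with $T\ge\sqrt2$. Conditions (A1) and (A2) hold.

A feedback that is linear in wealth gives $F=A(\tau,t)\log x+B(\tau,t)$, with $A(t,t)=1-(T-t)^2/2$. This yields an explicit value function on each interval $[t,T]$ with $t>T-\sqrt2$.

Suppose that a value function on $[0,T]$ agrees with the explicit one on $[t_1,T]$, where $t_1>T-\sqrt2$. On a short interval ending at $t_1$, with terminal criterion $F(\tau,t_1,\cdot)$, Assumption 3.1 holds. By Theorem 4.1 the agreement extends beyond $t_1$. It therefore extends down to $T-\sqrt2$, where it gives $v_x=0$. So no value function exists on $[0,T]$.

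## 6 Conclusion and future research

Under the stated hypotheses on risk aversion, demand and final wealth, a group in which every member has a positive weight has a unique classical time-consistent policy. This holds even if its members disagree on whether a little more spending is desirable. Positivity of the weights makes them agree that much more spending is desirable, and this weaker agreement suffices to bound the effective discount rate. With complete specialization the agreement can fail, and so can existence.

Several questions remain. We have not treated terminal criteria whose risk aversion is unrelated to that of spending, unhedgeable income, or an infinite horizon. Our uniqueness and non-existence results concern value functions and classical Markov policies, and say nothing about discontinuous or history dependent equilibria. It would be interesting to know whether the policies of Theorem 5.1(i) converge, as $m(0)\uparrow1$, to an equilibrium of a model in which wealth may be destroyed.

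## 7 Appendix

**Appendix A**: Proof of Lemma 3.2.

The function $\bar U(s,\cdot)$ satisfies (2.2) uniformly in $s$. Let $c(s,y)$ solve $\nabla\bar U=y\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Put $e=|c(s,y)|$ and $A=-D^2\bar U(s,c(s,y))$. Then $A\asymp y\operatorname{diag}(1/c_j)$ as quadratic forms. So the solution is unique and smooth, and $c_y=-A^{-1}\mathbf 1$. It follows that
$$-ye_y=y\,\mathbf 1\cdot A^{-1}\mathbf 1\asymp e .$$
In particular $e(s,\cdot)$ is a decreasing bijection of $(0,\infty)$. This defines $\hat c$, and gives $u_x(s,e)=y$ and $-xu_{xx}\asymp u_x$. Positivity of the weights has not been used so far.

By the Cauchy–Schwarz inequality,
$$\sum_j|\partial_yc_j|\le\Big(e\sum_j\frac{(\partial_yc_j)^2}{c_j}\Big)^{1/2}\le K\Big(\frac ey\,c_y\cdot Ac_y\Big)^{1/2}=K\Big(\frac{e|e_y|}y\Big)^{1/2}\le K|e_y|.$$
Therefore
$$\sum_j|\partial_x\hat c_j|\le K.\tag{A.1}$$

Positivity of the weights gives, componentwise and at every $c$,
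$$a\nabla\bar U(s,c)\le\nabla U(\tau,s,c),\qquad|\partial_\tau^j\nabla U(\tau,s,c)|\le K\nabla\bar U(s,c).\tag{A.2}$$
It also gives $\partial_s\nabla\bar U=O(y)+Ab$ at $c(s,y)$, where $b_j=c_jp_j'/p_j$. Hence
$$e_s=-c_y\cdot\partial_s\nabla\bar U=O(y|e_y|)+\mathbf 1\cdot b=O(e).$$
So $e(s,\cdot)\asymp e(T,\cdot)$, and consequently $u_x(s,\cdot)\asymp u_x(T,\cdot)$. With Assumption 2.2(ii) this proves (A1). The bound (A2) for $\Phi$ follows from (A.1) and (A.2).

For (A3), choose $a$ so that $\omega_i(\tau,s)\ge a\,\omega_i(s,s)$ for all $i,\tau,s$. Then $f=U(\tau,s,\cdot)-a\bar U(s,\cdot)$ is concave, and $0\le\nabla f\le K\nabla\bar U$. Let $c=\hat c(s,x)$, $c'=\hat c(s,\Lambda x)$ and $y'=u_x(s,\Lambda x)$. By concavity,
$$f(c')-f(c)\ge\nabla f(c')\cdot(c'-c)\ge-Ky'x,\qquad u(s,\Lambda x)-u(s,x)\ge(\Lambda-1)y'x .$$
For $\Lambda$ large, these give $\Phi(\tau,s,\Lambda x)-\Phi(\tau,s,x)\ge y'x$, and $y'x\asymp\kappa(x)$.

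A terminal criterion of type (b) is covered by the same argument. One of type (a) satisfies $G_x\asymp g'$ and $|\partial_\tau^jG_x|\le Kg'$, which give (A2) and (A3). $\square$

**Appendix B**: Proof of Lemma 4.3.

Let $\mathcal L$ be the generator of wealth under the feedback (3.1). Its coefficients are continuous, and it is locally uniformly elliptic. Solve the Cauchy–Dirichlet problems for $\partial_t+\mathcal L$ on $(1/k,k)$, with source $\partial_\tau^j\Phi(\tau,t,C)$, zero lateral data, and terminal data $\partial_\tau^jG$ cut off near the endpoints.

By Itô's formula and (2.3), the solutions are locally bounded uniformly in $k$ and $\tau$, and they converge to $\partial_\tau^jF$. By the local $L^p$ estimates, $\partial_\tau^jF$ is bounded in $W^{1,2}_{p,\mathrm{loc}}$ up to time $T$, uniformly in $\tau$, and
$$(\partial_t+\mathcal L)\,\partial_\tau^jF+\partial_\tau^j\Phi(\tau,t,C)=0,\qquad j=0,1,2.$$
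In particular $F_\tau$ and $F_{\tau x}$ are locally Hölder in $(t,x)$ and locally Lipschitz in $\tau$. So $w$ and $w_x$ are locally Hölder.

Apply $\partial_t+\mathcal L$ to $v(t,x)=F(0,t,x)+\int_0^tF_\tau(\tau,t,x)\,d\tau$. This gives $v_t+\mathcal Lv+u(t,C)=w$. By (3.1), this is (4.1).

Let $\tilde v(t,y)=v(t,x)-xy$ at the point $x=x(t,y)$ where $v_x=y$, and define $\tilde u$ from $u$ in the same way. Then $\tilde v$ is $C^{1,2}$ and $\tilde v_y=-x$. Equation (4.1) becomes
$$\tilde v_t+\nu y^2\tilde v_{yy}+\tilde u(t,y)=w(t,x(t,y)).$$
Differentiate in $y$ in the sense of distributions and put $y=e^z$. This gives (4.2). Since $\rho\mathcal X_z$ is continuous, $\mathcal X\in W^{1,2}_{p,\mathrm{loc}}$. Then $\rho$ is locally Hölder, and $\mathcal X\in C^{1,2}$ by the Schauder estimates. The inverse map is also $C^{1,2}$, and Itô's formula gives (4.3).

A scalar equation with constant nonzero diffusion coefficient and bounded measurable drift has a pathwise unique strong solution [19]. By localization this applies to (4.3), whose solutions do not leave the domain because the feedback is admissible. Two solutions driven by the same Brownian motion coincide after they meet, so they stay ordered. The processes in (4.4) are then nonnegative $\mathbb Q$-local martingales, hence supermartingales.

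Finally, the same exhaustion argument in the variable $z$, with the Schauder estimates, applies to the functions $H$ and $k$ of Section 4.2. It shows that they solve their equations classically. For $H$, the required integrability follows from (2.3), since $|g|\le K(1+|u(s,\cdot)|)$ by (A1). $\square$

**Appendix C**: Proof of Lemma 4.4.

Let $f$ be any of the functions $\Phi(\tau,s,\cdot)$ and $G(\tau,\cdot)$, and let $x\le x_1\le x'$. Cover $[x,x']$ from both ends by intervals of the form $[y,\Lambda y]$, leaving a remainder inside $[x_1/\Lambda,\Lambda x_1]$. Using (A3) on these intervals and (A2) on the remainder, we get
$$f(x')-f(x)\ge a\big(g(x')-g(x)\big)-K\kappa(x_1).\tag{C.1}$$
Since $g'=\kappa/x$, we also have
$$\min_{[x,x']}\kappa\le\frac{g(x')-g(x)}{\log(x'/x)}.\tag{C.2}$$
So there is $\Lambda_1$ such that $f(x')\ge f(x)$ whenever $x'\ge\Lambda_1x$.

*1. Three inequalities.* Fix $x_0>0$ and put $\kappa_0=\kappa(x_0)$. Define
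$$R(t,x_0)=\int_t^T\Phi(t,s,x_0)\,ds+G(t,x_0),\qquad D(t,x)=v(t,x)-R(t,x_0),$$
$$A^\pm(t,x)=\langle(g-g(x_0))^\pm\rangle_{t,x}.$$
By (A2) and (C.1),
$$aA^+-KA^--K\kappa_0\le D\le KA^+-aA^-+K\kappa_0 .\tag{C.3}$$

By (A1) there is $b>0$ such that, for all $c,\eta>0$,
$$(g(c)-g(x_0))^+\le\eta g'(x_0)c+\kappa_0\eta^{-b}.$$
For $\eta\ge1$ this is concavity. For $\eta<1$, use the tangent at the point $c^*\le\eta^{-b}x_0$ where $g'(c^*)=\eta g'(x_0)$. Taking $\eta=\lambda\xi_s$ and using (4.4), we obtain
$$A^+(t,x)\le\kappa_0\big(\lambda x/x_0+K\lambda^{-b}\big)\quad\text{for all }\lambda>0.\tag{C.4}$$

Now take $\zeta=0$ and $c=x(s)$ in (4.1), along the deterministic path $x(s)=xe^{-(s-t)}$. With (A2) this gives
$$\frac d{ds}D(s,x(s))\le u(s,x_0)-u(s,x(s))+K(A^++A^-)(s,x(s)).\tag{C.5}$$

*2. The path from $x=x_0$.* Along it, (C.4) gives $A^+\le K\kappa_0$. Then (C.3) gives $A^-\le K\kappa_0-D/a$. So (C.5) reads $D'+K_1D\le K\kappa_0$ for some constant $K_1$, and the terminal value of $D$ is at least $-K\kappa_0$. Hence $D(t,x_0)\ge-K\kappa_0$. Using (C.3) and (C.4) again,
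$$|D(t,x_0)|+A^+(t,x_0)+A^-(t,x_0)\le K\kappa_0 .\tag{C.6}$$
This proves the second assertion of the lemma.

Since $x_0$ is arbitrary, (C.6) and (A2) also give $v(t,x)-v(t,x/2)\le K\kappa(x)$. By concavity, $v_x\le Kg'$.

*3. The path from $x=e^Tx'$, where $x'\ge x_0$.* This path stays above $x'$. By the ordering in Lemma 4.3, $A^-$ is nonincreasing in wealth, so $A^-\le K\kappa_0$ along the path by (C.6). Then (C.3) gives $A^+\le D/a+K\kappa_0$, and (C.5) reads $D'-K_1D\le K\kappa_0$. The terminal value of $D$ is at least $g(x')-g(x_0)$. Therefore
$$v(t,e^Tx')\ge R(t,x_0)+a\big(g(x')-g(x_0)\big)-K\kappa(x_0).$$

Apply this inequality with $x_0$ replaced by any $x_1\in[x_0,x']$, and use (C.1) to bound $R(t,x_1)-R(t,x_0)$ from below. We obtain the same inequality with the error $K\kappa(x_1)$ in place of $K\kappa(x_0)$. Choose $x'=\Lambda_2x_0$ with $\Lambda_2$ large, and let $x_1$ minimize $\kappa$ on $[x_0,x']$. By (C.2) the error is absorbed, and for some constant $a_1>0$,
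$$v(t,e^T\Lambda_2x_0)\ge R(t,x_0)+2a_1\kappa_0 .\tag{C.7}$$

*4. Conclusion.* By the choice of $\Lambda_1$ and by (A2), $f(x)-f(x_0)\le K\big(g(x)-g(x_0/\Lambda_1)\big)^+$ for all $x$. Apply (C.4) with $x_0/\Lambda_1$ in place of $x_0$. Choosing first $\lambda$ large and then $\varepsilon\in(0,1)$ small, we get
$$v(t,\varepsilon x_0)\le R(t,x_0)+a_1\kappa_0 .$$
Together with (C.7) and concavity, this gives $v_x(t,\varepsilon x_0)\ge a_1g'(x_0)/(e^T\Lambda_2)$. Since $x_0$ is arbitrary and $\varepsilon$ depends only on the data, $v_x\ge ag'$. $\square$

**Appendix D**: Proof of Lemma 4.6.

If $t_1=T$, the claim follows from $-I'\asymp I$. Otherwise, translate $P$ to the origin and rescale time by $M^2$ and space by $M$. Divide $\mathcal X$ by $aI(z_1)M^{-3}$, with $a$ small. The cylinder becomes $[0,t_2]\times[-1,1]$ with $t_2\le1$, and the drift is bounded by $B'=B+\nu$. The new source has slope at most $-1$ in $z$. If $t_2<1$, the same holds for $\mathcal X(t_2,\cdot)$. We must bound $-\mathcal X_z(0,0)$ below by a constant depending only on $B'$ and $\nu$.

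For $z\le z'$, put $D(t,z,z')=\mathcal X(t,z)-\mathcal X(t,z')\ge0$. It satisfies
$$D_t+\nu\Delta D+\mathbf b\cdot\nabla D\le-(z'-z),\qquad|\mathbf b|\le2B'.$$
Let $\mathcal D$ be the disc with centre $O=(-\frac14,\frac14)$ and radius $R=\sqrt2/4$. It is tangent to the diagonal at the origin. Put
$$\varphi(Y)=e^{-\alpha|Y-O|^2}-e^{-\alpha R^2}.$$
For large $\alpha$, we have $\nu\Delta\varphi-2B'|\nabla\varphi|\ge0$ where $|Y-O|\ge R/2$. On the rest of $\mathcal D$ we have $z'-z\ge1/4$. Hence, on $\mathcal D$,
$$0\le\varphi\le K_B(z'-z),\qquad\nu\Delta\varphi+\mathbf b\cdot\nabla\varphi\ge-K_B(z'-z).$$

For $\varepsilon=1/(2K_B)$, the function $D-\varepsilon(1-t)\varphi$ is therefore a supersolution on $[0,t_2]\times\mathcal D$. It is nonnegative on the lateral boundary and at time $t_2$. By the maximum principle, $D(0,-h,h)\ge\varepsilon\varphi(-h,h)$ for small $h>0$. Divide by $2h$ and let $h\downarrow0$. The inward normal derivative of $\varphi$ at the origin is positive, and this gives the bound. $\square$

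## References

[1] T. Björk, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, *Finance Stoch.* 21 (2017), 331–360.

[2] P.-A. Chiappori and I. Ekeland, The micro economics of group behavior: general characterization, *J. Econom. Theory* 130 (2006), 1–26.

[3] I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, preprint, 2006.

[4] I. Ekeland, O. Mbodji and T. A. Pirvu, Time consistent portfolio management, *SIAM J. Financial Math.* 3 (2012), 1–32; arXiv:1008.3407.

[5] I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, *Math. Financ. Econ.* 2 (2008), 57–86.

[6] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[7] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

[8] Q. Lei and C. S. Pun, Nonlocal fully nonlinear parabolic differential equations arising in time-inconsistent problems, *J. Differential Equations* 358 (2023), 339–385.

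[9] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[10] R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, *Rev. Econ. Stat.* 51 (1969), 247–257.

[11] Q. Lü, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784, 2026.

[12] O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157, 2026.

[13] O. Mbodji, A. Nguyen-Huu and T. A. Pirvu, Optimal sharing rule for a household with a portfolio management problem, arXiv:1402.1052.

[14] O. Mbodji and T. A. Pirvu, Portfolio time consistency and utility weighted discount rates, *Math. Financ. Econ.* (2025); arXiv:2402.05113.

[15] R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, *J. Econom. Theory* 3 (1971), 373–413.

[16] R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, *Rev. Econom. Stud.* 23 (1955), 165–180.

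[17] H. Wang and C. Zhou, Dynamic coalition portfolio selection with recursive utility, arXiv:2402.04895.

[18] J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, *Math. Control Relat. Fields* 2 (2012), 271–329.

[19] A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, *Math. USSR-Sb.* 22 (1974), 129–149.

[20] Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations, arXiv:2612.35173, 2026.
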